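# Optimality-based versus feasibility-based convex reformulation for quadratic programs of fixed rank

Claude

*Autonomous unpublished manuscript*

*Keywords:* Integer programming; Quadratic convex reformulation; On–off constraint; Sum of squares; Semidefinite extension complexity

**Abstract.** Quadratic convex reformulation (QCR) strengthens a mixed-integer quadratic program by adding to its objective a function that is zero on the feasible region. Wu, Li and Jiang (2019) proposed asking only that the function be zero at optimal solutions. We show that, once polynomial multipliers are allowed, this principle can save an exponential factor in size. Consider strictly convex quadratic programs with $m$ on–off constraints of rank $r$, in which switching a constraint on neither adds cost nor tightens a side constraint. One new quadratic identity per constraint makes the semidefinite bound exact at degree $2r+7$, for every $m$. With only the identities valid on the feasible region and those of Wu, Li and Jiang, degree $\Omega(m^{1/20})$ can be necessary with six continuous variables. For minimizing a concave quadratic of rank $r$ over $\{0,1\}^m$, optimality conditions close the gap at degree $2r+2$. In contrast, every conventional QCR scheme that has an objective-independent lifting and closes the gap for rank six has size $m^{\Omega(\sqrt{\log m})}$.

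## 1. Introduction

We consider the mixed-integer quadratic program (MIQP)

$$
\begin{aligned}
(\mathrm P)\quad \min_{x,y}\ & f\triangleq x^TQx+c^Tx+h^Ty\\
\text{s.t. }\ & s_i(x)+b_iy_i\ge0,\quad i=1,\dots,m, &&(1)\\
& Bx+Dy\le d, &&(2)\\
& x\in\mathbb R^n,\ y\in\{0,1\}^m,
\end{aligned}
$$

where $Q\succ0$, $b\ge0$, and $s_i(x)=A_ix-a_i$ for the rows $A_i$ of a matrix $A$. The requirement $s_i\ge0$ is *on* if $y_i=0$, and it can be switched *off* at the price $h_i$. We call (P) *monotone* if $h\ge0$ and $D\ge0$. Monotone problems include fixed-charge relaxation of constraints, regularized classification with the 0–1 loss, and quadratic programs with one linear chance constraint over finitely many scenarios (Zheng, Sun, Li, & Cui, 2012).

Conventional QCR adds to $f$ a function that is zero at all feasible points, and chooses it by a semidefinite program (SDP) so as to maximize the relaxation bound. Wu, Li, and Jiang (2019) observed that the function need only vanish at optimal solutions. They proved that their reformulation is at least as tight as earlier ones. This leaves a basic question open: does the weaker requirement make convex reformulation fundamentally stronger, or can a moderately larger conventional reformulation always do as well?

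We answer this question for problems of fixed rank.

- **Exactness.** For every feasible monotone problem (P), one further quadratic identity per constraint closes the gap at degree $2\,\mathrm{rank}(A)+7$ (Theorem 1). Linear dependence on the rank is necessary (Proposition 2).
- **An exponential separation.** Without that identity, there are monotone problems with $n=6$ that need degree $\Omega(m^{1/20})$ (Theorem 2). This covers the Sherali–Adams and Lasserre hierarchies, even when the identities of Wu et al. are added.
- **A separation from all objective-independent liftings.** For concave binary quadratic minimization of rank $r$, optimality conditions close the gap at degree $2r+2$ (Theorem 3). For $r=6$, the conventional hierarchy needs degree $\Omega(\log m)$ (Theorem 4). Every exact conventional scheme with an objective-independent lifting has superpolynomial size (Theorem 5 and Corollary 1).

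These results concern the strength of relaxations. Polynomial algorithms that enumerate the cells of an arrangement are classical for such problems (Johnson & Preparata, 1978; Allemand, Fukuda, Liebling, & Steiner, 2001). Our SDPs are written directly from the data, with no enumeration.

Section 2 defines the bounds and reviews earlier work. Section 3 gives a degree reduction, which Section 4 uses to prove exactness. Section 5 proves the lower bound for (P). Section 6 treats binary programs, and Section 7 concludes.

*Notation:* We write $\mathrm v(\cdot)$ for the optimal value of a problem, $|\cdot|$ for the Euclidean norm or the cardinality, and $y^I=\prod_{i\in I}y_i$. A *literal* is $y_i$ or $1-y_i$. For a convex set $\Omega$, the set $\Omega-\Omega$ consists of all differences of its points.

## 2. Related reformulations

Wu et al. (2019) introduce variables $z_i$ with

$$z_i\ge0,\qquad z_i-s_i\ge0,\qquad s_i+b_iy_i-z_i\ge0. \tag{3}$$

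The functions they add to $f$ are combinations of

$$y_i^2-y_i,\qquad (1-y_i)(z_i-s_i),\qquad z_i(z_i-s_i). \tag{4}$$

If $(x,y)$ is feasible, the optimal choice $z_i(x)=\max\{s_i(x),0\}$ satisfies (3) and makes (4) vanish.

Let $\mathcal G$ be a list of affine functions that are constrained to be nonnegative, and let $\mathcal V$ be a list of quadratic functions. The *bound of degree* $\Delta\ge2$ is the supremum of all $\gamma$ such that

$$f+q-\gamma=\sum_j g_jP_j^2. \tag{5}$$

Here $q$ is a sum of polynomial multiples of members of $\mathcal V$, each $g_j$ is a possibly empty product of members of $\mathcal G$, and each $P_j$ is a polynomial. All summands have degree at most $\Delta$. We write $\mathcal C_\Delta$ for the cone of all polynomials $\sum_j g_jP_j^2-q$ of this form. For fixed $\Delta$, the bound is the value of an SDP of polynomial size.

Let $(\mathrm R_\Delta)$ be this SDP when $\mathcal G$ consists of (1)–(3) and the literals, and $\mathcal V$ consists of (4). By convex quadratic programming duality, $\mathrm v(\mathrm R_2)$ is at least the bound of Wu et al. Higher degrees correspond to QCR with monomials as new variables (Elloumi, Lambert, & Lazare, 2021). They dominate the relaxations of the same degree of Sherali and Adams (1990) and Lasserre (2001).

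QCR originates with Hammer and Rubin (1970) and was developed by Billionnet, Elloumi, and Plateau (2009). Adding optimality conditions to a relaxation is also an established device. It yields finite convergence (Nie, Demmel, & Sturmfels, 2006), finite branching (Burer & Vandenbussche, 2008) and better approximation ratios (Feige, Karpinski, & Langberg, 2002). Without such conditions, low rank is known to give good *approximations* at low degree (Barak, Raghavendra, & Steurer, 2011).

Lower bounds are known for the Lasserre hierarchy on a polynomially solvable scheduling problem (Kurpisz, Leppänen, & Mastrolilli, 2017). For general SDP formulations they are known for cuts and constraint satisfaction (Lee, Raghavendra, & Steurer, 2015; Kothari & Lin, 2026) and for matchings (OpenAI, 2026). These results do not address a fixed number of continuous variables or a concave objective of fixed rank. We use the following classical lower bound, whose quadratic has rank one but is convex.

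**Fact 1** (Grigoriev, 2001; Laurent, 2003). *For odd $n$ there is a linear functional $\tilde E$ on the real functions on $\{0,1\}^n$ such that $\tilde E1=1$, $\tilde E(\sum_i u_i-n/2)^2=0$, and $\tilde EP^2\ge0$ whenever $\deg P\le(n-1)/2$.*

## 3. Degree reduction

Let $\ell_1,\dots,\ell_m$ be affine functions whose linear parts have rank $r$. A *circuit* is a minimal index set $Z$ with dependent linear parts. Its dependence $(\mu_i)_{i\in Z}$ is unique up to scaling, and $\sum_{i\in Z}\mu_i\ell_i$ is a constant. Call the family *generic* if all these constants are nonzero. Almost every shift of the constant terms makes a family generic.

For a generic family, scale each dependence so that $\sum_{i\in Z}\mu_i\ell_i=-1$, and put

$$\pi_Z(y)=\prod_{\mu_i<0}y_i\prod_{\mu_i>0}(1-y_i).$$

A point $\xi$ at which no $\ell_i$ vanishes has a *pattern* $y$, with $y_i=1$ exactly when $\ell_i(\xi)<0$. Let $\mathcal Y$ be the set of patterns. The next proposition is the generic case of a theorem of Varchenko and Gelfand (1987). We include a proof because we need the degree bounds.

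**Proposition 1.** *For a generic family the following hold.*

*(a) For each $\sigma\in\mathcal Y$ there is a polynomial $e_\sigma$ of degree at most $r$ that equals $1$ at $\sigma$ and $0$ on the rest of $\mathcal Y$.*

*(b) A multilinear polynomial $P$ that vanishes on $\mathcal Y$ is a linear combination of products $\pi_Zy^I$ with $I\cap Z=\emptyset$ and $|Z|+|I|\le\deg P$.*

*(c) A binary vector lies in $\mathcal Y$ if and only if every $\pi_Z$ vanishes at it.*

**Proof.** If the pattern of $\xi$ had $\pi_Z=1$, all terms $\mu_i\ell_i(\xi)$ would be positive, although they sum to $-1$. So $\pi_Z$ vanishes on $\mathcal Y$.

If $I$ contains a circuit $Z$, then $y^I$ differs from $\pm\pi_Zy^{I\setminus Z}$ by terms of lower degree. Hence every multilinear $P$ is a combination as in (b) plus a remainder $P_0=\sum c_Iy^I$ over independent sets $I$. Taking for $P$ the indicator of $\sigma$ on the cube proves (a).

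Suppose $P_0\ne0$, and choose a maximal $I$ with $c_I\ne0$. The flat $\{\ell_i=0,\ i\in I\}$ is nonempty. By genericity no other $\ell_j$ vanishes identically on it, so it contains a point where all other $\ell_j$ are nonzero. The patterns near this point form a subcube with free coordinates $I$. On that subcube, $y^I$ still has coefficient $c_I$ in $P_0$. Thus $P_0$ does not vanish on $\mathcal Y$, which proves (b).

For (c), apply (b) to the indicator of a point outside $\mathcal Y$. □

**Example 1.** For $\ell_i(\xi)=\xi-i$ on the real line, the products $\pi_Z$ are $y_i(1-y_j)$ with $i<j$. For the interval $(j,j+1)$ one can take $e_\sigma=y_{j+1}-y_j$.

## 4. New reformulation and its tightness

The identities (4) express that $z$ is chosen optimally. We now express that $y$ is. Introduce variables $w_i\ge0$ and the functions

$$y_i+w_is_i(x),\qquad i=1,\dots,m. \tag{6}$$

They can be made zero exactly when every constraint that is switched off is actually violated. Let $(\mathrm R^+_\Delta)$ be $(\mathrm R_\Delta)$ with the $w_i$ added to $\mathcal G$ and (6) added to $\mathcal V$.

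**Theorem 1.** *Let (P) be feasible and monotone, and let $r=\mathrm{rank}(A)$. Then $\mathrm v(\mathrm R^+_{2r+7})=\mathrm v(\mathrm P)$, and the supremum is attained.*

**Proof.** In an optimal solution, reset $y_i$ to $0$ whenever $s_i\ge0$. By monotonicity the solution stays optimal. Take $z=z(x)$, and take $w_i=-1/s_i$ if $y_i=1$ and $w_i=0$ otherwise. Evaluating (5) at this point gives $\gamma\le\mathrm v(\mathrm P)$. It remains to show that $f-\mathrm v(\mathrm P)\in\mathcal C_{2r+7}$.

Choose $\tau_i>0$ such that the functions $\ell_i=s_i+\tau_i$ are generic. Take them so small that no nonzero circuit constant of the $s_i$ changes sign. Then every circuit satisfies

$$\sum_{i\in Z}\mu_is_i=-\kappa\quad\text{for some }\kappa\ge0 .$$

*Step 1: circuit products.* Let $\pi=\pi_Zy^I$ have degree $t$. Write $\equiv$ for equality modulo multiples of members of $\mathcal V$. For $i\in Z$,

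$$\pi s_i\equiv\pi(s_i+b_iy_i)\ \text{ if }\mu_i>0,\qquad -\pi s_i\equiv-\pi y_is_i\equiv\pi w_is_i^2\ \text{ if }\mu_i<0 .$$

These congruences use degree at most $t+3$, so $\mu_i\pi s_i\in\mathcal C_{t+3}$. If $\kappa>0$, summing over $Z$ gives $-\pi\in\mathcal C_{t+3}$.

If $\kappa=0$, then $\sum_{i\in Z}\mu_i\tau_i=-1$, so some $\mu_i$ is negative. For this $i$,

$$w_i\sum_{j\in Z\setminus\{i\}}\mu_j\pi s_j=-\mu_i\pi w_is_i\equiv\mu_i\pi .$$

In both cases $-\pi\in\mathcal C_{t+4}$. Also $\pi\in\mathcal C_t$, since it is a product of literals. Every quadratic $\varphi(x)$ is a linear combination of squares of affine functions. Therefore

$$\varphi(x)\,\pi\in\mathcal C_{t+6}\quad\text{for every }\varphi\text{ of degree at most }2. \tag{7}$$

*Step 2: one pattern.* Fix $\sigma\in\mathcal Y$, and let $g$ range over the slack functions of (1) and (2). There are $\lambda_{\sigma g}\ge0$ and a sum $S_\sigma$ of squares of affine functions such that

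$$f(x,\sigma)-\mathrm v(\mathrm P)=S_\sigma(x)+\sum_g\lambda_{\sigma g}\,g(x,\sigma).$$

If (P) is feasible with $y=\sigma$, this is convex quadratic programming duality. Otherwise Farkas' lemma gives a nonnegative combination of the $g(x,\sigma)$ equal to $-1$. A large multiple of it suffices, because $f(\cdot,\sigma)$ is bounded below.

*Step 3: all patterns.* The polynomial

$$T=\sum_{\sigma\in\mathcal Y}e_\sigma(y)^2\Big(S_\sigma(x)+\sum_g\lambda_{\sigma g}\,g(x,y)\Big)$$

lies in $\mathcal C_{2r+2}$. The difference $f-\mathrm v(\mathrm P)-T$ vanishes for all $x$ and all $y\in\mathcal Y$. Its degree is at most $2$ in $x$ and at most $2r+1$ in $y$. Make it multilinear in $y$ using $y_i^2-y_i$, and apply Proposition 1(b) to the coefficient of each monomial in $x$. By (7), the difference lies in $\mathcal C_{2r+7}$. □

Squaring interpolation polynomials, as in Step 3, is standard for finite varieties (Gouveia, Parrilo, & Thomas, 2010).

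If the $s_i$ are themselves generic, the variables $w_i$ are unnecessary: it suffices to add the single product $y_iz_i$ to (4). Indeed, this product vanishes at the optimal solution chosen above, one may take $\tau=0$, and $-\pi s_i\equiv\pi(z_i-s_i)$ when $\mu_i<0$.

**Proposition 2.** *For each odd $n$ there is a monotone problem (P) of rank $n$ with $\mathrm v(\mathrm R^+_\Delta)\le\mathrm v(\mathrm P)-1/4$ for all $\Delta\le(n-1)/2$.*

**Proof.** Impose $0\le x_i\le1$. Use the on–off constraints $-x_i\ge0$ and $x_i-1\ge0$, with switches $y_i,y_i'$ and with all entries of $b$ equal to $1$. Allowing an irrelevant constant term, let

$$f=\Big(\sum_i x_i-\frac n2\Big)^2+\frac1n\sum_i(x_i^2-x_i)+\sum_i(y_i+y_i').$$

If $x$ is binary, then $f\ge n+1/4$. Otherwise both switches of some pair equal $1$, and $f\ge n+3/4$.

For binary $u$, substitute $x_i=y_i=u_i$, $y'_i=1-u_i$, $z=0$ and $w=1$ into (5). All identities vanish, and each member of $\mathcal G$ becomes a nonnegative function of one $u_i$. Thus $(\sum_i u_i-n/2)^2+n-\gamma$ is a sum of squares of functions of degree at most $\Delta$. Fact 1 gives $\gamma\le n$. □

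## 5. Gap of the existing reformulations

**Theorem 2.** *For every integer $k\ge2$ there is a feasible monotone problem (P) with $n=6$, $k^5\le m\le2k^5$, $D=0$ and $h_i\in\{1,k\}$ such that*

$$\mathrm v(\mathrm P)-\mathrm v(\mathrm R_\Delta)\ \ge\ \frac{k}{164^2\,\Delta^4}-1\qquad\text{for all }\Delta\ge2 .$$

*Its data are ratios of integers bounded by a polynomial in $m$. The inequality remains true if $q$ in (5) may be any function that vanishes at $(x,y,z(x))$ for all feasible $(x,y)$.*

On these instances $(\mathrm R^+_{19})$ is exact and has polynomial size. Exactness of $(\mathrm R_\Delta)$ requires $\Delta=\Omega(m^{1/20})$, and hence $2^{\Omega(m^{1/20})}$ monomials.

### 5.1. The instances

We use Elekes' standard grid from incidence geometry. Let $\Gamma=\{1,\dots,k^2\}\times\{1,\dots,k^3\}$. Consider all lines that meet $\Gamma$ and have slope in $\{1,\dots,k\}$, and write each as a polynomial $L(\alpha,\beta)=\beta-\sigma\alpha-\kappa$.

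Since $|\kappa|<k^3$, the number $N$ of lines is at most $2k^4$, and two lines can meet only where $|\alpha|<2k^3$. Each point of $\Gamma$ lies on exactly $k$ lines, so there are $k^6$ incident pairs. Each line contains at most $k^2$ points of $\Gamma$.

Put $\alpha_0=3k^3$, $H=8k^6$ and $\eta=k^{-2}$. Let $\Gamma'$ consist of:

- the points of $\Gamma$;
- the points of each line with $\alpha\in\{\alpha_0,\alpha_0\pm H\}$;
- the points $(\alpha_0,0)$ and $(\alpha_0,\pm H)$.

All these points are integral, and those outside $\Gamma$ lie on at most one line. Define

$$\nu(\alpha,\beta)=(\alpha,\beta,\alpha^2,\alpha\beta,\beta^2,0),\qquad X=\mathrm{conv}\{\nu(p)+u\mathbf e_6:\ p\in\Gamma',\ 0\le u\le\tfrac12\},$$

where $\mathbf e_6$ is the sixth unit vector. For a quadratic polynomial $\varphi(\alpha,\beta)$, let $[\varphi]$ be the affine function of $x_1,\dots,x_5$ with $[\varphi](\nu(p))=\varphi(p)$ for all $p\in\mathbb R^2$. Let $d_p$ be the squared distance to $p$.

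There is one on–off constraint for each line $L$ and one for each $p\in\Gamma$:

$$s_L=-[L^2],\quad h_L=1;\qquad\qquad s_p=[d_p]-\eta/2-x_6,\quad h_p=k .$$

The constraints (2) are $x_6\ge0$ and, for each pair $L\ne L'$,

$$4k^2\big([L^2]+[L'^2]\big)\ge[d_p]\ \text{ if they meet at }p\in\Gamma,\qquad [L^2]+[L'^2]\ge1\ \text{ otherwise}. \tag{8}$$

These constraints hold on $X$. For the first, the matrix of linear parts of $L$ and $L'$ has an inverse of squared norm at most $2k^2+2$. For the second, one of the integers $L(p),L'(p)$ is nonzero at each $p\in\Gamma'$.

Finally, take $c=0$ and $Q=\varepsilon I$ with $\varepsilon|x|^2\le1/2$ on $X$. Take $b$ with $s_i+b_i\ge0$ on $X$. All these numbers can be chosen of polynomial magnitude.

We describe $y$ by a pair $(Y,S)$, where $Y$ is the set of points switched off and $S$ is the set of lines switched on. Then

$$f=\varepsilon|x|^2+N-|S|+k|Y|. \tag{9}$$

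Consider a feasible solution with $L\in S$. By (8), any other $L'\in S$ meets $L$ at a point $p\in\Gamma$ with $[d_p]\le0$, and this forces $p\in Y$. Hence $|S|\le1+(k-1)|Y|$, and

$$\mathrm v(\mathrm P)\ge N-1. \tag{10}$$

We use three kinds of points of $X$:

- The point $x^0=\nu(\alpha_0,0)$ satisfies all point constraints.
- The image $x^L$ under $\nu$ of the point of $L$ with $\alpha=\alpha_0$ satisfies all point constraints and the constraint of $L$.
- For $p\in\Gamma$, the point $x^p=\nu(p)$ satisfies all point constraints except that of $p$, and the constraints of all $k$ lines through $p$.

### 5.2. Square roots of certificates

We use Markov's inequality: a univariate polynomial $g$ of degree at most $\Delta$ satisfies $|g'(0)|\le2\Delta^2\max_{[0,1]}|g|$. Its use for degree bounds follows Nisan and Szegedy (1994), and for sums of squares Lee, Prakash, de Wolf, and Yuen (2016).

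**Proposition 3.** *Suppose that $D=0$ and that (5) holds with $q$ as in Theorem 2. There is a vector-valued map $U$ with $|U(x,y)|^2=f(x,y)-\gamma$ on the feasible region and with the following properties.*

*(a) Fix $x$, $y$ and an index set $E$. Suppose that flipping any subset of the coordinates $E$ of $y$ gives a feasible point with $f-\gamma\le K$. If $y^{(i)}$ denotes $y$ with coordinate $i$ flipped, then*

$$\Big|\sum_{i\in E}\big(U(x,y^{(i)})-U(x,y)\big)\Big|\le2\Delta^2\sqrt K .$$

*(b) Fix $y$. Let $\Omega$ be a convex set on which $z(x)$ is affine, $(x,y)$ is feasible and $f-\gamma\le K$. If $x,x'\in\Omega$ and $x'-x\in\eta(\Omega-\Omega)$, then*

$$|U(x',y)-U(x,y)|^2\le8\Delta^2\eta K .$$

**Proof.** Each member of $\mathcal G$ involves at most one switch. Let $E_j$ be the set of switches occurring in $g_j$. For each $j$ and each $\sigma\in\{0,1\}^{E_j}$, give $U$ the component

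$$\mathbf 1[y_{E_j}=\sigma]\ \sqrt{\max\{g_j(x,\sigma,z(x)),0\}}\ P_j(x,y,z(x)).$$

By (5), $|U|^2=f-\gamma$ at feasible points. The map $U$ is continuous in $x$, and for fixed $x$ it has degree at most $\Delta$ in $y$.

(a) Extend $U$ multilinearly to the solid subcube with free coordinates $E$. Its norm stays at most $\sqrt K$. The sum in (a) is its derivative at $y$ along the main diagonal. Apply Markov's inequality to its inner product with an arbitrary unit vector.

(b) Let $T(x)$ be the vector of squared components of $U(x,y)$. On $\Omega$ it is a polynomial of degree at most $\Delta$ with $\|T\|_1\le K$. Apply Markov's inequality to each signed sum of its components. For $\xi,v\in\Omega$, the derivative of $T$ at $\xi$ in direction $v-\xi$ then has $1$-norm at most $2\Delta^2K$. For directions in $\Omega-\Omega$ the bound is $4\Delta^2K$. Thus the total variations of the components of $T$ along $[x,x']$ sum to at most $4\Delta^2\eta K$.

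If a continuous real function moves from $a$ to $a'$, then $(a-a')^2$ is at most twice the total variation of its square. For equal signs this follows from $(a-a')^2\le|a^2-a'^2|$. For opposite signs the function passes through zero, so the variation is at least $a^2+a'^2$. Summing over the components proves (b). □

### 5.3. Proof of Theorem 2

Suppose that (5) holds with $\gamma=N-G$, where $1\le G\le k$. We show that $G\ge k/(164^2\Delta^4)$. Together with (10) this proves the theorem, since $\gamma\le\mathrm v(\mathrm P)$ always holds and a certificate for $\gamma$ gives one for every smaller value.

By (9), $f-\gamma\le k(|Y|+2)$ whenever $x\in X$. Let $\Phi(x;Y,S)$ be the component of $U$ in the direction of $U(x^0;\emptyset,\emptyset)$. Then

$$\Phi(x^0;\emptyset,\emptyset)\ge\sqrt G,\qquad \Phi(x^L;\emptyset,\{L\})\le\sqrt{G-1/2}. \tag{11}$$

Choose an incident pair $(p,L)$ uniformly at random, and follow the feasible points

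$$
\begin{aligned}
(x^0;\emptyset,\emptyset)&\to(x^0;\{p\},\emptyset)\to(x^p;\{p\},\emptyset)\to(x^p;\{p\},\{L\})\\
&\to(x^L;\{p\},\{L\})\to(x^L;\emptyset,\{L\}).
\end{aligned}
$$

We bound the absolute value of the expected change of $\Phi$ along each arrow. Put $\theta=\Delta^2/\sqrt k$.

*Changes of $y$.* For the first arrow, apply Proposition 3(a) with $E=\Gamma$. This gives

$$2\Delta^2\sqrt{k(k^5+2)}\,/\,k^5\le4\theta.$$

For the third arrow, fix $p$ and let $E$ be the $k$ lines through $p$. This gives

$$2\Delta^2\sqrt{3k}\,/\,k\le4\theta.$$

For the fifth arrow, fix $L$, start from $(x^L;\emptyset,\{L\})$, and let $E$ be the points of $\Gamma$ on $L$. Summing over the lines and dividing by the number of incident pairs gives

$$2k^4\cdot2\Delta^2\sqrt{k(k^2+2)}\,/\,k^6\le8\theta.$$

*Changes of $x$.* Here $Y=\{p\}$, so we may take $K=3k$. Each move covered by Proposition 3(b) then changes $\Phi$ by at most $\Delta\sqrt{24/k}\le5\theta$. We exhibit three such moves.

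Let $\Omega_0$ be the part of $X$ where all point constraints hold, and let $\Omega_L=\Omega_0\cap\{[L^2]=0\}$. Every line has $s_{L'}\le0$ on $X$, so $z(x)$ is affine on both sets.

Along an affinely parametrized line in the plane, $\nu$ has the form $v(t)=v_0+tv_1+t^2v_2$. If a convex set $\Omega$ contains $v(0)$ and $v(\pm H)$, then $\Omega-\Omega$ contains $2Hv_1$ and $H^2v_2$. Consequently

$$v(t)-v(0)\in\eta(\Omega-\Omega)\qquad\text{for }|t|\le4k^4. \tag{12}$$

Put $\rho=[d_p](x^L)\ge1$ and $x^{pL}=x^p+\frac{\eta}{2\rho}(x^L-x^p)$. Then $s_p(x^{pL})=0$, and $x^{pL}\in\Omega_L$.

1. *Between $x^0$ and $x^L$.* Use $\Omega_0$ and (12) on the vertical line $\alpha=\alpha_0$, with $t=\beta$. The point of $L$ on this line has $|\beta|\le4k^4$.

2. *Between $x^L$ and $x^{pL}$.* Use $\Omega_L$ and (12) on $L$, with $t=\alpha-\alpha_0$. The displacement is a fraction of $x^p-x^L$.

3. *Between $x^{pL}$ and $x^p$.* Use
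$$\Omega=\Big\{x^p+\tfrac t\rho(x^L-x^p)+u\mathbf e_6:\ 0\le u\le\tfrac12,\ 0\le t\le\tfrac\eta2+u\Big\}\subseteq X.$$
On this set $s_p\le0$ and $s_L=0$, and all other point constraints hold. So $z(x)$ is affine there. The side $u=1/2$ shows that $(x^L-x^p)/(2\rho)\in\Omega-\Omega$.

The second arrow uses all three moves with $S=\emptyset$. The fourth uses the last two, in reverse, with $S=\{L\}$. The total expected change is therefore at most $(4+4+8+25)\theta=41\theta$. By (11),

$$\frac1{4\sqrt G}\le\sqrt G-\sqrt{G-1/2}\le\frac{41\Delta^2}{\sqrt k},$$

which is the required bound on $G$. □

## 6. Binary quadratic programs of fixed rank

Theorem 2 concerns polynomial certificates. It does not exclude a disjunctive formulation tailored to the hyperplanes $s_i=0$. To compare with arbitrary liftings, we turn to a problem whose feasible region does not depend on the data:

$$(\mathrm{BQ})\qquad\min_{y\in\{0,1\}^m}f(y)\triangleq h^Ty-y^TWy,\qquad W\succeq0,\quad\mathrm{rank}(W)=r .$$

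### 6.1. Reformulation with optimality conditions

Flipping $y_i$ changes $f$ by

$$\delta_i(y)=(1-2y_i)\big(h_i-2(Wy)_i\big)-W_{ii}.$$

Call $y$ *locally optimal* if all $\delta_i(y)\ge0$. Let $(\mathrm{RB}_\Delta)$ be the SDP (5) with the literals as $\mathcal G$ and the functions $y_i^2-y_i$ as $\mathcal V$. Let $(\mathrm{RB}^+_\Delta)$ also have variables $w_i\ge0$ and the identities $w_i-\delta_i(y)$.

**Theorem 3.** *(a) $\mathrm v(\mathrm{RB}^+_{2r+2})=\mathrm v(\mathrm{BQ})$, and the supremum is attained.*

*(b) There is a convex quadratic function $G$ of the monomials $y^I$, $|I|\le r+1$, whose unconstrained minimum is $\mathrm v(\mathrm{BQ})$. It satisfies $G\ge f$ on $\{0,1\}^m$, with equality at every locally optimal point.*

**Proof.** Write $v=\mathrm v(\mathrm{BQ})$. Evaluating (5) at an optimal solution gives $\gamma\le v$.

If $W_{ii}=0$, then row $i$ of $W$ is zero, and $h_iy_i-\min\{h_i,0\}$ is a nonnegative multiple of a squared literal on the cube. Such terms can be carried along separately. We therefore assume that all $W_{ii}>0$ and that $r\ge1$.

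Choose $|\tau_i|<W_{ii}$ so that the functions $\ell_i(\xi)=h_i-2(W\xi)_i+\tau_i$ are generic. We have

$$(1-2y_i)\ell_i(y)=\delta_i(y)+W_{ii}+(1-2y_i)\tau_i .$$

So a locally optimal $y$ is its own pattern and lies in $\mathcal Y$. For $\pi=\pi_Zy^I$ of degree $t$, the same equation gives

$$-\pi=\pi\sum_{i\in Z}\mu_i\ell_i(y)\equiv\sum_{i\in Z}|\mu_i|\,\pi\,\big(w_i+W_{ii}+\mathrm{sign}(\mu_i)\tau_i\big).$$

Thus $\pm\pi\in\mathcal C_{t+2}$.

Put $T=\sum_{\sigma\in\mathcal Y}(f(\sigma)-v)e_\sigma^2$. The polynomial $f-v-T$ has degree at most $2r$ and vanishes on $\mathcal Y$, so Proposition 1(b) proves (a).

For (b), take $G=v+T+K\sum_Z\pi_Z^2$ with $K=\max f-v$. Regard $e_\sigma$ and $\pi_Z$ as affine functions of the monomials, and apply Proposition 1(c). □

With the usual linearization of the monomials, part (b) is an equivalent convex MIQP with $O(m^{r+1})$ variables and no root gap.

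### 6.2. Degree of conventional reformulations

Let $k=2^L$ for an integer $L$. Take seven groups of binary variables $y_{i1},\dots,y_{ik}$, and put $N_i=\sum_jy_{ij}$. Choose an integer $K$ such that at least $k^6/7$ vectors in $\{0,\dots,k-1\}^7$ have coordinate sum $K-3$. Define

$$F(y)=\Big(\sum_iN_i-K\Big)\Big(\sum_iN_i-K-1\Big)+7\sum_i\Big(\sum_j(2j-1)y_{ij}-N_i^2\Big).$$

The quadratic part of $F$ is $-\sum_{i<i'}(N_i-N_{i'})^2$. Up to a constant, $F$ is therefore an instance of (BQ) of rank six.

Each bracket in the last sum is nonnegative. It is zero exactly when its group is a sorted string $1^j0^{k-j}$. Hence $\min F=0$, and clearly $F\le98k^2$.

The key fact is that a polynomial of low degree cannot oscillate much along the sorted strings. This is related to the approximate degree of ordered search (Bun & Voronova, 2023). We need a mean-square version that can be applied to several groups at once.

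**Proposition 4.** *There is a random vector $\xi\in\{0,1\}^k$ such that every polynomial $P$ of degree at most $t$, where $1\le t\le L/130$, satisfies*

$$\sum_{j=1}^k\big(P(1^j0^{k-j})-P(1^{j-1}0^{k-j+1})\big)^2\le k^{1/5}\,\mathbb E\,P(\xi)^2 .$$

**Proof.** Place the coordinates, in order, at the leaves of a complete binary tree. Give every node an independent uniform bit, and mark each internal node independently with probability $\rho=1/32$. A leaf takes the bit of its highest marked ancestor. If it has none, it is *free* and keeps its own bit. This defines $\xi$.

Let $\partial_jP$ be the difference of $P$ in coordinate $j$. Condition on the marks and bits of the internal nodes. The free coordinates are then uniform, and the Fourier expansion in those coordinates gives

$$\sum_j\mathbb E\big[\mathbf 1[j\text{ free}]\,(\partial_jP)^2\big]\le4t\,\mathbb EP^2. \tag{13}$$

Leaf $j$ is free with probability $(1-\rho)^L$. Given this event, the $L$ subtrees hanging off the path to $j$ form independent blocks. The string $1^j0^{k-j}$ is constant on each block, and each block takes the required value with probability at least $\rho/2$.

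For each block choose an orthonormal basis of functions that contains the constant $1$. At a value of probability $\pi$, the squares of the basis functions sum to $1/\pi$. In the product basis, $\partial_jP$ uses only terms with at most $t$ nonconstant factors. By Cauchy–Schwarz,

$$\partial_jP(1^j0^{k-j})^2\le\sum_{i\le t}\binom Li\Big(\frac2\rho\Big)^i\ \mathbb E\big[(\partial_jP)^2\mid j\text{ free}\big].$$

The sum over $i$ is at most $(2/\rho^2)^t(1+\rho)^L$. Together with (13), this proves the inequality with the constant

$$4t\cdot2^{11t}(33/31)^L\le2^{13t+L/10}\le k^{1/5}.\qquad□$$

**Theorem 4.** *For all large $L$, the function $F+1/8$ on the cube is not a sum of squares of polynomials of degree at most $L/130$. Consequently, for this rank-six instance with $m=7k$, the relaxation $(\mathrm{RB}_\Delta)$ has gap at least $1/8$ whenever $\Delta\le\frac1{130}\log_2(m/7)$.*

**Proof.** Suppose that $F+1/8=|P|^2$ for a vector-valued polynomial $P$ of that degree. For $a\in\{0,\dots,k\}^7$, let $P(a)$ denote its value at the sorted strings with $N_i=a_i$. For $a\in\{0,\dots,k-1\}^7$, expand

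$$P(a+u)=\sum_{J\subseteq\{1,\dots,7\}}P_J(a)\,u^J,\qquad u\in\{0,1\}^7 .$$

The coefficient $P_J(a)$ is the mixed difference in the groups $J$. Apply Proposition 4 componentwise to these groups, one after another. Since $|P|^2\le99k^2$ on the whole cube,

$$\sum_a|P_J(a)|^2\le k^{7-|J|}\cdot k^{|J|/5}\cdot99k^2\le99k^{29/5}\qquad\text{for }|J|\ge4 .$$

At least $k^6/7$ vectors $a$ have sum $K-3$. One of them therefore satisfies $\sum_{|J|\ge4}|P_J(a)|^2=O(k^{-1/5})$. For this $a$,

$$|P(a+u)|^2=\Big(\sum_iu_i-\frac72\Big)^2-\frac18 .$$

Deleting the terms with $|J|\ge4$ shows that the right side is uniformly within $O(k^{-1/10})$ of a sum of squares of cubics on $\{0,1\}^7$. The functional of Fact 1 for $n=7$ does not depend on $k$. It gives $0\le-1/8+O(k^{-1/10})$, which is false for large $k$.

For the last statement, note that a product of literals equals its own square on the cube. So the right side of (5) is a sum of squares of polynomials of degree at most $\Delta$. □

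### 6.3. Size of arbitrary conventional reformulations

The *positive semidefinite rank* of a matrix $(M_{ij})$ is the least order of positive semidefinite matrices $X_i,Y_j$ with $M_{ij}=\mathrm{tr}(X_iY_j)$. In this subsection, expectations are uniform over the cube.

**Fact 2** (Lee, Raghavendra, & Steurer, 2015, Section 3 of the full version). *Let $g:\{0,1\}^{m_0}\to[0,1]$ and $0<\epsilon\le1$. Suppose that a function $\psi$ satisfies $\mathbb E\psi=1$, $\mathbb E\psi g<-\epsilon$, and $\mathbb E\psi P^2\ge0$ whenever $\deg P\le t$. For $m\ge2m_0$, consider the matrix $(g(y_S))$ indexed by the $m_0$-subsets $S$ of $\{1,\dots,m\}$ and by $y\in\{0,1\}^m$. Its positive semidefinite rank is at least*

$$\left(\frac{c_0\,\epsilon\,m}{t\,m_0^2\,\|\psi\|_\infty\log m}\right)^{t/2}\left(\frac{\epsilon}{\|\psi\|_\infty}\right)^{3/2}\sqrt{\mathbb Eg},$$

*where $c_0>0$ is an absolute constant.*

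Let $\mathcal F_m$ be the set of objectives of (BQ) that have rank at most six and integer data of absolute value at most $m$.

**Theorem 5.** *The matrix $(f(y)-\min f)$, indexed by $f\in\mathcal F_m$ and $y\in\{0,1\}^m$, has positive semidefinite rank $m^{\Omega(\sqrt{\log m})}$.*

**Proof.** Let $m$ be large, and take $L=\lfloor\sqrt{\log_2m}\rfloor$, $k=2^L$, $m_0=7k$ and $t=\lfloor L/130\rfloor$. Up to a constant, each function $F(y_S)$ belongs to $\mathcal F_m$. So $(F(y_S))$ is a submatrix of the matrix in question.

The sums of squares of polynomials of degree at most $t$ form a closed cone of functions on the cube. By Theorem 4, some linear functional $\tilde E$ is nonnegative on this cone and negative at $F+1/8$.

Let $\chi_I$ denote the Fourier characters. Since $\chi_I^2=1$, Cauchy–Schwarz gives $|\tilde E\chi_I|\le\tilde E1$ for $|I|\le2t$. As $F$ is quadratic, this forces $\tilde E1>0$, and we normalize to $\tilde E1=1$. The function $\psi=\sum_{|I|\le2t}(\tilde E\chi_I)\chi_I$ represents $\tilde E$ in degree at most $2t$, and

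$$\|\psi\|_\infty\le(8k)^{2t}\le m^{1/4}.$$

Apply Fact 2 with $g=F/(98k^2)$ and $\epsilon=1/(784k^2)$. We have $\mathbb EF\ge1/2$, because $F\ge1$ unless all groups are sorted. Thus $1/\epsilon$, $1/\mathbb Eg$, $m_0$ and $t$ are all $m^{o(1)}$, and the rank is at least $m^{t/4-1}$. □

A *conventional scheme* consists of an arbitrary map $\omega:\{0,1\}^m\to\mathbb R^{n'}$ and a polyhedron that contains its image. The polyhedron has $m'$ inequalities and any number of equations. Neither depends on $f$. The scheme *closes the gap* for $f$ if some convex quadratic $G$ satisfies $G(\omega(y))=f(y)$ for all binary $y$ and has minimum $\min f$ over the polyhedron. The function $G$ may depend on $f$ in any way.

**Corollary 1.** *A conventional scheme that closes the gap for every $f\in\mathcal F_m$ has $n'+m'\ge m^{\Omega(\sqrt{\log m})}$.*

**Proof.** By convex quadratic programming duality, $G-\min f$ equals, on the polyhedron, a sum of squares of affine functions plus a nonnegative combination of the slacks. Let $Y_y$ be block diagonal, with the block $(1,\omega(y))(1,\omega(y))^T$ followed by the $m'$ slacks at $\omega(y)$. Then $f(y)-\min f=\mathrm{tr}(X_fY_y)$ for some $X_f\succeq0$ of order $n'+m'+1$. Now apply Theorem 5. □

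By Theorem 3(b), $O(m^7)$ variables and constraints suffice for the same class if $G-f$ need only be nonnegative on the cube and zero at the locally optimal points.

## 7. Conclusions

For monotone on–off problems and for concave binary programs, quadratic optimality conditions make the reformulation bound exact at a degree that is linear in the rank and independent of the number of binary variables. Identities valid on the whole feasible region cannot achieve this at rank six. For the binary programs, no conventional scheme of polynomial size with an objective-independent lifting can achieve it either. The principle of Wu, Li and Jiang is thus provably stronger than conventional QCR. For (P), Theorems 1 and 2 show that the gain comes from applying it to the switches as well as to the auxiliary variables.

The lower bounds concern additive root gaps. They do not cover branching, or a cut on the objective value, which is itself a use of optimality. We do not know the best exponent in Theorem 2, the exact growth rate in Theorem 5, or the smallest rank at which the separations occur.

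## References

Allemand, K., Fukuda, K., Liebling, T. M., & Steiner, E. (2001). A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming, 91*, 49–52.

Barak, B., Raghavendra, P., & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS 2011*.

Billionnet, A., Elloumi, S., & Plateau, M. (2009). Improving the performance of standard solvers for quadratic 0–1 programs by a tight convex reformulation: The QCR method. *Discrete Applied Mathematics, 157*, 1185–1197.

Bun, M., & Voronova, N. (2023). Approximate degree lower bounds for oracle identification problems. *Proceedings of TQC 2023*.

Burer, S., & Vandenbussche, D. (2008). A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations. *Mathematical Programming, 113*, 259–282.

Elloumi, S., Lambert, A., & Lazare, A. (2021). Solving unconstrained 0-1 polynomial programs through quadratic convex reformulation. *Journal of Global Optimization, 80*, 231–248.

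Feige, U., Karpinski, M., & Langberg, M. (2002). Improved approximation of Max-Cut on graphs of bounded degree. *Journal of Algorithms, 43*, 201–219.

Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2010). Theta bodies for polynomial ideals. *SIAM Journal on Optimization, 20*, 2097–2118.

Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity, 10*, 139–154.

Hammer, P., & Rubin, A. (1970). Some remarks on quadratic programming with 0–1 variables. *RAIRO, 4*, 67–79.

Johnson, D. S., & Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science, 6*, 93–107.

Kothari, P. K., & Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kurpisz, A., Leppänen, S., & Mastrolilli, M. (2017). An unbounded sum-of-squares hierarchy integrality gap for a polynomially solvable problem. *Mathematical Programming, 166*, 1–17.

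Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization, 11*, 796–817.

Laurent, M. (2003). Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research, 28*, 871–883.

Lee, J. R., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*. Full version: arXiv:1411.6317.

Lee, T., Prakash, A., de Wolf, R., & Yuen, H. (2016). On the sum-of-squares degree of symmetric quadratic functions. *Proceedings of CCC 2016*.

Nie, J., Demmel, J., & Sturmfels, B. (2006). Minimizing polynomials via sum of squares over the gradient ideal. *Mathematical Programming, 106*, 587–606.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity, 4*, 301–313.

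OpenAI (2026). Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics, 3*, 411–430.

Varchenko, A. N., & Gelfand, I. M. (1987). Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications, 21*, 255–270.

Wu, B., Li, D., & Jiang, R. (2019). Quadratic convex reformulation for quadratic programming with linear on–off constraints. *European Journal of Operational Research, 274*, 824–836.

Zheng, X., Sun, X., Li, D., & Cui, X. (2012). Lagrangian decomposition and mixed-integer quadratic programming reformulations for probabilistically constrained quadratic programs. *European Journal of Operational Research, 221*, 38–48.
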